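# A NOTE ON RECOVERING FERMAT'S PROBLEM FROM ITS ITERATES

Claude

*Autonomous unpublished manuscript*

Weiszfeld's algorithm minimizes a weighted sum of distances by forming a sequence of averages of the given points. This note asks whether that sequence gives the points away. For every non-collinear problem in the plane and almost every starting point, it does: any infinite set of exact steps of a single run determines the number of points, their positions and their relative weights. The same holds in higher dimensions under a nonresonance condition which, for any weights, almost all positions satisfy. The reason is that the iterates are in general position. In the plane, no three lie on a line, no six on a conic, and so on. This is deduced from the way in which the algorithm leaves a non-optimal vertex.

## 1. Introduction

A *Fermat problem* $\mathcal A$ consists of distinct *vertices* $A_1,\dots,A_m$ in Euclidean space $E^n$ and positive *weights* $w_1,\dots,w_m$, normalized to have sum 1. One seeks a point $M$ minimizing $\sum_i w_id_i(P)$, where $d_i(P)=|P-A_i|$. The method of Weiszfeld [13] iterates the map

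$$T(P)=\sum_i\frac{w_i}{d_i(P)}A_i\Big/\sum_i\frac{w_i}{d_i(P)},\qquad T(A_i)=A_i .$$

Kuhn [10] proved that, for non-collinear vertices, the *run* $P_r=T^r(P_0)$ converges to $M$ unless it lands on a vertex. Later work on convergence is surveyed in [2].

The limit says very little about the problem, since the vertices can slide along their rays from $M$ without moving it. We ask how much the approach to the limit says. For $r\ge1$, call the pair $(P_r,P_{r+1})$ *step* $r$. Say that a problem $\mathcal A'$ in $E^n$, with map $T'$, *fits* this step if $T'(P_r)=P_{r+1}$. No restriction is placed on the number or position of the vertices of $\mathcal A'$.

**1.1. Identification Problem:** *Is $\mathcal A$ the only problem that fits the steps of one of its runs?*

The question has some practical interest. A smoothed form of the algorithm is used to aggregate private data, because it needs only averages of the data [11]. Nevertheless, the question does not seem to have been treated. The inverse Fermat–Weber problem of [5] adjusts the weights of known vertices to make a given point optimal. Koltchinskii [9] showed that the gradient of the objective, known on the whole space, determines the data. Sontag [12] showed that an analytic model is identified by a few generic, independently chosen experiments. Neither of these last two results applies to a run, where only $P_0$ is free and all later points are chosen by $T$ and crowd together at $M$.

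The obstacle is that a run might stay on a curve along which two different maps agree. Kuhn's counterexample [10, 3.5] takes place on a line that $T$ maps into itself, and it is not evident that typical runs escape all such curves. Linearizing at $M$ does not settle the matter. For an equilateral triangle with equal weights the linearized map is $P\mapsto P/2$, and every one of its runs lies on a line.

We work instead at a non-optimal vertex, where Kuhn [10, 3.2 and 3.3] showed that the iterates are expelled. A closer look at this expulsion answers 1.1 affirmatively, for almost all $P_0$, whenever the vertices span a plane. In higher dimensions it does so under the condition defined in Section 2. The idea of using a normal form at a fixed point to show that orbits lie on no hypersurface comes from algebraic dynamics; see [1], where the map is regular and its eigenvalues are multiplicatively independent. Here $T$ is not differentiable at the fixed point, and in the plane no arithmetic hypothesis is needed.

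## 2. The algorithm near a vertex

Throughout, $H$ is the affine hull of the vertices of $\mathcal A$, and its dimension $\nu$ is at least 2. The points $P_1,P_2,\dots$ lie in $H$. Put

$$R_k=\sum_{i\ne k}\frac{w_i}{d_i(A_k)}(A_i-A_k),\qquad \rho_k=\frac{|R_k|}{w_k}.$$

We recall from [10, Section 2] that $T$ is continuous, that $M$ is unique, and that $A_k=M$ exactly when $\rho_k\le1$. Thus $\rho_k>1$ at all vertices but at most one.

At a vertex $A_k\neq M$, consider the quadratic form

$$Y\mapsto\frac1{|R_k|}\sum_{i\ne k}\frac{w_i\,((A_i-A_k)\cdot Y)^2}{d_i(A_k)^3}\tag{1}$$

on the vectors $Y$ parallel to $H$ and orthogonal to $R_k$. It is positive definite. Let $c_1,\dots,c_{\nu-1}$ be its eigenvalues. Call $\mathcal A$ *nonresonant* if, at some non-optimal vertex, the numbers

$$\log\rho_k,\quad \log(c_2/c_1),\ \dots,\ \log(c_{\nu-1}/c_1)$$

are linearly independent over the rationals.

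**2.1.** *Every problem with $\nu=2$ is nonresonant. For any $n\ge2$, $m\ge3$ and any weights, almost all choices of the vertices give a nonresonant problem.*

*Proof.* If $\nu=2$, the list consists of the single number $\log\rho_k>0$.

For the second assertion, fix $A_k$ and the unit vectors $Z_i$ from $A_k$ toward the other vertices, with $\nu\ge2$ and $\rho_k>1$. This fixes $H$ and $R_k$. The form (1) is $\sum_i x_i(Z_i\cdot Y)^2$, where $x_i$ is inversely proportional to $|A_i-A_k|$. A rational dependence gives a relation $\rho_k^a\prod_l c_l^{b_l}=1$ with integer exponents, and $b\ne0$ because $\rho_k>1$. Consider the product over all permutations

$$F(x)=\prod_{\pi}\Big(\rho_k^a\prod_l c_{\pi(l)}^{b_l}-1\Big).$$

It is symmetric in the eigenvalues, and hence is a rational function of $x$.

To see that $F\not\equiv0$, choose $\nu-1$ of the linear forms $Z_i\cdot Y$ that are independent on the space in question. Give them coefficients $s^{\alpha_1},\dots,s^{\alpha_{\nu-1}}$, with the $\alpha_l$ positive and rationally independent, and set the other $x_i$ equal to 1. By the minimax principle, the eigenvalues stay within constant factors of the numbers $s^{\alpha_l}$ as $s\to\infty$. Each monomial in $F$ therefore tends to 0 or $\infty$, and $F\ne0$ for large $s$.

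So each of the denumerably many relations holds only for a null set of distances. Fubini's theorem in polar coordinates about $A_k$, applied for each $k$, completes the proof. ∎

For the rest of this section, let $\mathcal A$ be nonresonant and $H=E^n$. Put the origin at a vertex $A_k$ satisfying the nonresonance condition, and write $\rho=\rho_k$. Take the first axis along $R_k$ and the other axes along eigenvectors of (1). Near the origin,

$$T(P)=\frac{|P|\,V(P)}{w_k+|P|\,S(P)},\qquad V(P)=\sum_{i\ne k}\frac{w_iA_i}{d_i(P)},\qquad S(P)=\sum_{i\ne k}\frac{w_i}{d_i(P)} .$$

The functions $V$ and $S$ are analytic there, and

$$V(P)=R_k+\sum_{i\ne k}\frac{w_i(A_i\cdot P)}{|A_i|^3}A_i+O(|P|^2).$$

Write $P=(t,t\eta)$, with $t>0$ and $\eta\in E^{n-1}$ small, and similarly $T(P)=(t',t'\eta')$. Then $|P|=t\sqrt{1+|\eta|^2}$, and $\eta'$ consists of the last $n-1$ coordinates of $V(P)$ divided by the first. Hence $t'$ and $\eta'$ are convergent power series in $(t,\eta)$, of the form

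$$t'=\rho t\sqrt{1+|\eta|^2}+O(t^2),\qquad \eta'=t(g+C\eta)+O(t^2).\tag{2}$$

Here $g$ is a constant vector, $C=\operatorname{diag}(c_1,\dots,c_{n-1})$, and $O(t^2)$ denotes a series divisible by $t^2$. Composition with $T$ is thus defined on all formal power series in $(t,\eta)$.

The factor $\rho$ in (2) is Kuhn's rate of expulsion. The factor $t$ in $\eta'$ says that the expelled points are also pressed very strongly toward one curve. The next result records both effects.

Order the monomials $t^ay^b$, where $y=(y_1,\dots,y_{n-1})$, lexicographically by $(|b|,a,b_1,\dots,b_{n-1})$, with $|b|=\sum_l b_l$. This is a well-ordering compatible with multiplication. Every nonzero formal series therefore has a *lowest term*, and the lowest term of a product is the product of the lowest terms. We write $c^b=\prod_l c_l^{b_l}$.

**2.2.** *There is a formal series $\gamma(t)$ with $\gamma(0)=0$ such that the following holds in the variables $t$ and $y=\eta-\gamma(t)$. If $h$ has lowest term $t^ay^b$, then $h\circ T^r$ has lowest term*

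$$\rho^{|b|r(r-1)/2}\,(\rho^ac^b)^r\;t^{a+r|b|}y^b .\tag{3}$$

*Proof.* We choose $\gamma=\gamma_1t+\gamma_2t^2+\cdots$ to satisfy

$$\eta'(t,\gamma(t))=\gamma\big(t'(t,\gamma(t))\big).\tag{4}$$

Both series in (2) are divisible by $t$. The coefficient of $t^j$ on the left of (4) therefore involves only $\gamma_1,\dots,\gamma_{j-1}$. On the right it is $\rho^j\gamma_j$ plus terms in $\gamma_1,\dots,\gamma_{j-1}$. So the $\gamma_j$ can be found recursively.

Let $y'=\eta'-\gamma(t')$, regarded as a series in $(t,y)$. It is divisible by $t$, and by (4) it vanishes at $y=0$. By (2), its coefficient of $t$ is

$$g+Cy-\rho\gamma_1\sqrt{1+|y|^2},$$

whose part of degree one in $y$ is $Cy$. Hence the lowest term of $y'_l$ is $c_lty_l$. The lowest term of $t'$ is $\rho t$.

It follows that $(t^ay^b)\circ T$ has lowest term $\rho^ac^b\,t^{a+|b|}y^b$. The correspondence $(a,b)\mapsto(a+|b|,b)$ is strictly increasing, so the lowest term of $h\circ T$ comes from the lowest term of $h$ alone. Induction on $r$ gives (3). ∎

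Call a function on $E^n$ a *distance polynomial* if it is a polynomial in the coordinates and in $d_1,\dots,d_m$.

**2.3.** *Let $h_1,\dots,h_L$ be distance polynomials that are linearly independent as functions, and let $0\le r_1<\dots<r_L$ be integers. Then*

$$\Delta(P)=\det\big[h_i(T^{r_j}(P))\big]_{i,j=1}^L$$

*is given, for small $t>0$ and small $\eta$, by a nonzero convergent power series in $(t,\eta)$.*

*Proof.* Since $d_k=t\sqrt{1+|\eta|^2}$, each $h_i$ is a convergent series in $(t,\eta)$, and by (2) so is $\Delta$. The series of the $h_i$ are linearly independent, because the $h_i$ are analytic on the complement of the vertices, which is connected. It is enough to show that $\Delta\neq0$ as a formal series in $(t,y)$.

A change of basis multiplies $\Delta$ by a nonzero constant. By elimination we may therefore suppose that the $h_i$ have distinct lowest terms $t^{a(i)}y^{b(i)}$. Number them so that the degrees $\beta_i=|b(i)|$ are nonincreasing, and divide the indices into *blocks* on which $\beta_i$ is constant.

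By (3), the term of the determinant belonging to a permutation $\pi$ has lowest monomial

$$t^{\sum_i a(i)+\sum_i\beta_ir_{\pi(i)}}\;y^{\sum_i b(i)} .$$

The $r_j$ are strictly increasing. By the rearrangement inequality, this monomial is least exactly when $\pi$ maps each block to itself. The coefficient of that least monomial in $\Delta$ is consequently a power of $\rho$ times

$$\prod_{\text{blocks }B}\det\big[z_i^{\,r_j}\big]_{i,j\in B},\qquad z_i=\rho^{a(i)}c^{b(i)} .$$

Within a block, the pairs $(a(i),b(i))$ are distinct and $|b(i)|$ is constant. By nonresonance, the positive numbers $z_i$ of the block are distinct. If the determinant of a block of size $q$ vanished, a nonzero polynomial with at most $q$ terms would have $q$ positive roots, contrary to Descartes' rule of signs. So the coefficient is not zero. ∎

## 3. Statement and proof of identifiability

To carry 2.3 from one vertex to the whole space, we must know that the starting points whose runs meet a vertex do not disconnect the space. Kuhn [10, 3.6] asserted that these points are denumerable. Chandrasekaran and Tamir [7] refuted this and conjectured that it holds when $H=E^n$. That case is treated by Brimberg [3, 4]; see also the objections to [3] in [6]. We include a direct argument for completeness, without claiming the fact as new.

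**3.1.** *If $H=E^n$, then every point has at most denumerably many preimages under $T$.*

*Proof.* Take the point as origin. We may suppose that it has a preimage that is not a vertex. Then 0 is a combination of all the $A_i$ with positive coefficients, and the $A_i$ span $E^n$. For $v\ge0$, consider

$$G_v(X)=\sum_i w_i\sqrt{1-2A_i\cdot X+v|A_i|^2}$$

on the set where all radicands are nonnegative. This set is a bounded polyhedron with 0 in its interior.

At a maximum of $G_v$ no radicand vanishes. Otherwise, a move of length $s$ toward 0 would gain an amount of order $\sqrt s$ and lose only $O(s)$. Where the radicands are positive, the Hessian is negative definite. So $G_v$ has exactly one critical point $X(v)$, and by the implicit function theorem $X(v)$ is analytic on $[0,\infty)$, including at 0.

The function $|X(v)|^2-v$ is not identically zero, since either $X(0)\ne0$ or $|X(v)|^2=O(v^2)$. Its zeros are therefore at most denumerable.

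Now let $T(P)=0$, where $P$ is neither 0 nor a vertex. Put $v=|P|^{-2}$ and $X=vP$. The radicands at $X$ are $v\,d_i(P)^2$, so the equation $T(P)=0$ says that $X$ is critical for $G_v$. Hence $|X(v)|^2=v$ and $P=X(v)/v$. ∎

**3.2. General Position Theorem:** *Let $\mathcal A$ be nonresonant. For almost all $P_0\in E^n$, the points $P_1,P_2,\dots$ are distinct, and for every $D$ a nonzero polynomial on $H$ of degree at most $D$ vanishes at fewer than $\binom{D+\nu}{\nu}$ of them.*

*If $H=E^n$ and $h_1,\dots,h_L$ are given linearly independent distance polynomials, then for almost all $P_0$ we have $\det[h_i(P_{r_j})]\neq0$ for all $r_1<\dots<r_L$.*

*Proof.* Suppose first that $H=E^n$, and fix the $h_i$ and the $r_j$. Let $\Omega$ be the open set of points $P$ for which none of $P,T(P),\dots,T^{r_L}(P)$ is a vertex. Its complement is at most denumerable by 3.1, so $\Omega$ is connected. The function $\Delta$ is analytic on $\Omega$, and by 2.3 it is not identically zero. Its zeros thus form a null set. There are denumerably many choices of the $r_j$, and the second assertion follows. For the first, apply the second to the monomials of degree at most $D$, for each $D$.

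If $H\ne E^n$, apply the case just proved to the problem within $H$. It gives a null subset of $H$ that $P_1$ must avoid. By 3.1 and the constant rank theorem, the restriction of $T$ to $H$ has rank $\nu$ at some point that is not a vertex. Since $T$ is analytic off the vertices, $T:E^n\to H$ is a submersion outside a null set. The preimage of a null subset of $H$ is therefore null. ∎

The bound in 3.2 cannot be lowered, because any $\binom{D+\nu}{\nu}-1$ points of $H$ are zeros of some nonzero polynomial of degree at most $D$.

We next show that two different problems can agree only on a hypersurface of $H$. We use a standard fact about quadratic field extensions. If $q_1,\dots,q_N$ are nonnegative, irreducible, pairwise non-proportional real polynomials, then the $2^N$ products of their square roots are linearly independent over the rational functions. We refer to this as *independence of roots*.

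**3.3.** *Let $\mathcal A'\ne\mathcal A$ have at most $m'$ vertices, and put $D=(m+m')2^{m+m'}$. There is a nonzero polynomial $p$ on $H$, of degree at most $D$, such that $p(P)=0$ whenever $P\in H$ is a vertex of neither problem and $T(P)=T'(P)$.*

*Proof.* Restrict to $H$ the squared distances from the vertices of both problems. Let $q_1,\dots,q_N$ be the distinct polynomials obtained, with $q_i=d_i^2$ for $i\le m$. They have the same quadratic part, so no two are proportional. Each has at most one real zero, and so has no real linear factor, since $\nu\ge2$. Independence of roots applies.

Let $U_j\in E^{n+1}$ be the sum of $w\,(A,1)$ over the vertices $A$ of $\mathcal A$ that give $q_j$, where $w$ is the weight of $A$. Define $U'_j$ in the same way for $\mathcal A'$. For $j\le m$, the only point that gives $q_j$ is $A_j$. Thus

$$U_j=w_j(A_j,1),\qquad U'_j=\kappa_jU_j\qquad(j\le m)$$

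for some $\kappa_j\ge0$. For $j>m$, we have $U_j=0$ and $U'_j\ne0$.

The vectors $\sum_jU_j/\sqrt{q_j}$ and $\sum_jU'_j/\sqrt{q_j}$ are positive multiples of $(T(P),1)$ and $(T'(P),1)$. If $T(P)=T'(P)$, their exterior product vanishes. Since $U_j\wedge U'_j=0$ for every $j$, this gives

$$\sum_{i<j}W_{ij}\prod_{l\ne i,j}\sqrt{q_l(P)}=0,\qquad W_{ij}=U_i\wedge U'_j+U_j\wedge U'_i .\tag{5}$$

Suppose all the $W_{ij}$ were zero. For $j>m$, the nonzero vector $U'_j$ would be parallel to both $U_1$ and $U_2$, which is impossible. So $N=m$. Then $W_{ij}=(\kappa_j-\kappa_i)\,U_i\wedge U_j$ shows that the $\kappa_j$ are equal. As the weights are normalized, $\mathcal A'=\mathcal A$, a contradiction.

We may therefore choose one coordinate of the exterior product in which the components $\omega_{ij}$ of the $W_{ij}$ are not all zero. Put

$$p=\prod_{\varepsilon\in\{\pm1\}^N}\ \sum_{i<j}\omega_{ij}\prod_{l\ne i,j}\varepsilon_l\sqrt{q_l}.\tag{6}$$

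This expression is even in each root, so it is a polynomial on $H$, of degree at most $(N-2)2^N\le D$. By independence of roots, each factor is a nonzero element of the field generated by the roots over the rational functions. Hence $p\neq0$. By (5), it vanishes where required. ∎

**3.4. Identification Theorem:** *Let $\mathcal A$ be a problem in $E^n$ whose vertices span a plane or, more generally, a nonresonant problem. For almost all $P_0$, the run has the following properties.*

(a) *No other problem fits infinitely many of its steps. More precisely, another problem with at most $m'$ vertices fits fewer than $L=\binom{D+\nu}{\nu}$ steps, where $D=(m+m')2^{m+m'}$.*

(b) *Let $m'(n+1)$ steps be drawn independently and uniformly from the first $K$. The probability that some other problem with at most $m'$ vertices fits them all is $O(1/K)$, with a constant depending only on $\mathcal A$ and $m'$.*

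(c) *If $H=E^n$, then any $m(n+1)-1$ distinct steps determine $\mathcal A$ among all sufficiently close problems with $m$ vertices.*

*Proof.* Take $P_0$ as in 3.2.

(a) Suppose $\mathcal A'\neq\mathcal A$ fits step $r$. Since $P_{r+1}\ne P_r$, the point $P_r$ is a vertex of neither problem. Hence it is a zero of the polynomial $p$ of 3.3. By 3.2, this happens for fewer than $L$ values of $r$.

(b) The problems $\mathcal A'\ne\mathcal A$ with at most $m'$ vertices form a semialgebraic family of dimension $e=m'(n+1)-1$. Divide it into finitely many semialgebraic pieces according to the number of vertices, the coincidences among the restricted squared distances, and the coordinate used in (6). On each piece, the coefficients of $p$ are polynomials in the data of $\mathcal A'$. All the polynomials $p$ therefore lie in an algebraic set $\mathcal Y\subset\mathbb C^L$ of dimension at most $e$, which does not depend on $P_0$.

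Each $r$ defines a hyperplane $\Pi_r=\{p:p(P_r)=0\}$ in $\mathbb C^L$. By 3.2, any $L$ of these hyperplanes meet only in 0. So an irreducible algebraic set other than $\{0\}$ is contained in fewer than $L$ of them.

Intersect $\mathcal Y$ with the hyperplanes of the drawn steps, one at a time. Call a draw *successful* if its hyperplane contains no irreducible component of the current intersection, except possibly $\{0\}$. By Bézout's inequality, the number of components never exceeds the sum $\delta$ of the degrees of the components of $\mathcal Y$. Given the earlier draws, each draw thus fails with probability at most $\delta L/K$.

After $e$ successful draws the intersection is finite, and after $e+1$ it is contained in $\{0\}$. In that event no $\mathcal A'$ fits all the drawn steps, since its polynomial $p$ is nonzero. The probability in question is therefore at most $(e+1)\delta L/K$.

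(c) Choose a vector $\xi$ for which the numbers $a_i=\xi\cdot A_i$ are distinct, and put $\lambda_i=w_i/d_i$. Let a dot denote the derivative, at fixed $P$, along a variation $(\dot A_i,\dot w_i)$ of the problem with $\sum_i\dot w_i=0$. These variations form a space of dimension $m(n+1)-1$. Differentiating $\xi\cdot T=\sum_i\lambda_ia_i/\sum_i\lambda_i$ gives

$$\Big(\sum_i\lambda_i\Big)^2\xi\cdot\dot T=\sum_{i,j}\lambda_i\lambda_j\big(\dot a_i+(a_i-a_j)\ell_i\big),\qquad \ell_i=\frac{\dot w_i}{w_i}+\frac{(P-A_i)\cdot\dot A_i}{d_i^2}.\tag{7}$$

Multiplied by $\prod_id_i^3$, this is a distance polynomial that depends linearly on the variation.

Suppose that it vanishes identically. By independence of roots,

$$\dot a_i+\dot a_j+(a_i-a_j)(\ell_i-\ell_j)=0\qquad(i\ne j).$$

Thus $\ell_i$ is bounded near $A_i$, which forces $\dot A_i=0$ for every $i$. The ratios $\dot w_i/w_i$ are then all equal, and so all zero.

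A basis of the variations therefore gives $m(n+1)-1$ linearly independent distance polynomials. Apply the second part of 3.2 to them, discarding one more null set of starting points. For any set $J$ of $m(n+1)-1$ steps, the map

$$\mathcal A'\mapsto\big(\xi\cdot T'(P_r)\big)_{r\in J}$$

then has nonzero Jacobian at $\mathcal A$. The inverse function theorem gives (c). ∎

For a non-collinear problem in the plane and almost every start, then, the first $3m-1$ steps isolate the problem. Most choices of $3m$ steps from a sufficiently long run determine it among all problems with at most $m$ vertices. Any tail of the run, however close to $M$, determines it among all problems.

The words "almost all" cannot be dropped from 3.4, even for runs that never become stationary.

**3.5. Counterexample:** Place Kuhn's six-point example [10, 3.5] in $E^3$ and rotate it about its long axis. This gives the equally weighted vertices

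$$(\pm1,0,0),\qquad(\pm2,0,0),\qquad\pm(0,\cos\theta,\sin\theta),$$

which span a plane. The map $T$ sends the first axis into itself, and its restriction to that axis does not depend on $\theta$. Near the origin the restriction is $x\mapsto\frac35x+O(x^2)$. A start at a small $x\ne0$ therefore gives a run of distinct points converging to $M=0$, and every problem of the family fits every step.

The exceptional starting points are always confined to algebraic sets, as they are here.

**3.6.** *For a nonresonant problem, the starting points for which a conclusion of 3.4 fails lie in a denumerable union of algebraic hypersurfaces.*

*Proof.* The map $T$ is semialgebraic. Each of the denumerably many sets discarded in proving 3.2 and 3.4 is therefore semialgebraic as well as null. Such a set is contained in an algebraic hypersurface [8]. ∎

These results concern exact iterates, and they do not provide an efficient or well-conditioned method of reconstruction. Two questions remain open. One is whether nonresonance can be dropped when $\nu\ge3$; the regular tetrahedron with equal weights is not covered. The other is whether the exponential bound in 3.4(a) can be replaced by one of the size found in (b) and (c).
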